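# Asymptotic Minimax Efficiency of Ranks in Nonparametric Multitask Transformation Models with Smooth Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based criteria put continuous, ordinal and binary outcomes on one scale, but they discard the outcome values. We bound the resulting loss of efficiency for $T\le n$ tasks whose outcomes are unknown monotone transformations of bounded signals plus independent errors with unknown smooth densities. The class of signals is arbitrary. The benchmark is the minimax risk of an oracle that sees the outcome values of $n$ subjects and knows every transformation and error density. We construct an estimator of the conditional mean ranks that uses only the predictors and within-task ranks of $(1+\delta)n$ subjects. Its squared-error risk is at most the oracle's, with leading constant one, plus a remainder. For normal, logistic, extreme-value and Student errors and their finite mixtures, the remainder is $T^{3/2}\delta^{-5/2}/n$ up to logarithmic factors. A remainder of order $\min(1,T\log n/n)$ is unavoidable. Under a margin condition, a similar bound holds for the excess rank risk of pairwise ranking rules. For independent uniform predictors, ranks also match the oracle in shared variable selection, up to an explicit increase in $\log p$. The procedures establish statistical limits and are not computationally efficient.

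## 1 Introduction

Biomedical studies often record several outcomes on the same subjects, such as a continuous biomarker, a disease indicator and an ordinal grade. Their losses have no common scale, which complicates joint learning. Li et al. (2026) addressed this by modeling each outcome as an unknown monotone transformation of a signal plus noise and maximizing a sum of rank correlations, in the manner of Han (1987). For a fixed number of $\beta$-Hölder signals sharing $p_s$ predictors, their best bound on the excess rank risk is $n^{-\beta/(2\beta+2p_s)}\log^4n$. The first question they leave open is how much efficiency is lost, relative to the full likelihood, by keeping only the order of the outcomes.

Exact answers are available for linear models of fixed dimension. The efficiency of rank tests is classical (Hájek and Šidák, 1967). Bickel and Ritov (1997) proved that ranks are semiparametrically efficient when the transformation is strictly increasing. Hoff and Basu (2026) proved the analogous result for binary outcomes with normal errors, and left the intermediate outcome types open. These results assume a known error law and rest on a local expansion of the likelihood.

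Nonparametric results on rank methods mostly concern rates of convergence (Clémençon et al., 2008; Ding et al., 2026). A rate cannot distinguish a fully efficient method from one that needs ten times as many subjects. Exact minimax constants are known only for special classes (Pinsker, 1980), and are unavailable for most classes used in multitask learning.

In this work, we compare the rank-based and full-likelihood minimax risks without computing either. The comparison holds for every class of bounded signals and every monotone transformation, and the error densities are unknown apart from smoothness and tail bounds. Theorems 1–3 treat estimation, ranking and variable selection. For a fixed number of tasks and the usual error families, ranks from $(1+o(1))n$ subjects attain the oracle's squared-error risk whenever that risk is polynomially larger than $1/n$. This includes the shared-sparse Hölder model.

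The main step shows that any outcome can be merged into a small number of ordered levels that are, for all priors at once, nearly as informative as the outcome with rare random erasures. This is an approximate form of the less noisy order of Körner and Marton (1977). We use its quadratic form (Makur and Polyanskiy, 2018) and the coordinatewise comparison with erasures of Polyanskiy and Wu (2017). Earlier quantization bounds, such as those of Lee et al. (2015) and Bhatt et al. (2021), fit the quantizer to a given prior. The merged levels can be recovered from the ranks and a short list of guesses, and the guessing is removed by standard aggregation (Yang, 2001; Catoni, 2004).

## 2 Method

### 2.1 Multitask Transformation Model

Subjects are i.i.d. Each has a predictor $X\in\mathcal X$ and outcomes
$$Y_t=D_t(U_t+\epsilon_t),\qquad t=1,\ldots,T. \tag{1}$$
Here $D_t:\mathbb R\to\mathbb R$ is any nondecreasing function, so an outcome may be continuous, binary, ordinal, a count, or have atoms and a continuous part. The errors have densities $g_t$ and are independent of each other and of $(X,U)$, where $U=(U_1,\ldots,U_T)$. The main case is $U_t=f_t(X)$, but $U$ may also contain subject effects that make the outcomes dependent.

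Let $\theta$ denote the law of $(X,U)$, ranging over a known class $\Theta$. Let $\lambda=(D_t,g_t)_{t\le T}$ denote the unknown nuisance.

**Assumption 1.** For every $\theta\in\Theta$, $|U_t|\le B$ for all $t$, and $X$ has a density $w_\theta$ with respect to a common $\sigma$-finite measure $\nu$ on the standard Borel space $\mathcal X$.

**Assumption 2.** For some $A\ge1$ and $k\in\{1,2,\ldots,\infty\}$, each $g=g_t$ is positive and $k$ times continuously differentiable, and for all $z$,

(a) $|g^{(j)}(z)|\le A^{j+1}(j!)^2(1+|z|)^{-j-1-1/A}$ for all integers $0\le j\le k$;

(b) $(1+|z|)\,|g'(z)|\le A\,g(z)\{1+|\log g(z)|\}^2$.

Assumption 1 places no restriction on smoothness, dimension or the way in which tasks are related. Assumption 2 holds with $k=\infty$ and some $A$ for the normal, logistic, extreme-value and Student densities, including the Cauchy, and for their finite mixtures. Part (a) follows from Cauchy's estimate, on discs of radius one for the first three families and of radius proportional to $1+|z|$ for the last. Part (b) is a direct calculation.

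Let $(\tilde X,\tilde Y)$ be an independent subject, and define
$$\Gamma_t(x,\tilde x)=\mathbb E\{\operatorname{sgn}(Y_t-\tilde Y_t)\mid X=x,\tilde X=\tilde x\},\qquad \mu_t(x)=\mathbb E\,\Gamma_t(x,\tilde X).$$
The function $\mu_t$ is the centered conditional mean rank, and it has the same scale for every outcome type. For a binary outcome it equals $\mathbb P(Y_t=1\mid X=x)-\mathbb P(Y_t=1)$. When $U_t=f_t(X)$ and $D_t$ is nonconstant, it is a strictly increasing function of $f_t(x)$.

We consider three losses. The first two apply to scores $\phi_t(x)\in[-1,1]$ and pairwise ranking rules $r_t(x,\tilde x)\in[-1,1]$:
$$\mathcal L_1(\phi)=\frac1T\sum_t\mathbb E\{\phi_t(X)-\mu_t(X)\}^2,\qquad 
\mathcal L_2(r)=\frac1{4T}\sum_t\mathbb E\,(|\Gamma_t|-r_t\Gamma_t)(X,\tilde X).$$
For a rule induced by a score without ties, $\mathcal L_2$ is the excess rank risk of Li et al. (2026), divided by $T$. The third loss is $\mathcal L_3(\hat S)=I(\hat S\ne S)$, where $S=S(\theta)$ takes finitely many values.

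The benchmark is the oracle minimax risk
$$M_n^{(i)}(\lambda)=\inf_{\hat\phi}\ \sup_{\theta\in\Theta}\ \mathbb E_{\theta,\lambda}\,\mathcal L_i(\hat\phi).$$
The infimum is over all randomized procedures that use the predictors and outcome values of $n$ subjects and may depend on $\lambda$. A *rank procedure* uses only the predictors and the within-task orderings of the outcomes, including ties.

### 2.2 Rank-based Estimation

Throughout, $1\le T\le n$, $n^{-1/4}\le\delta\le1$, and $n$ exceeds a constant depending on $A$ and $B$. Unless stated otherwise, positive constants $C,c,C_0,C_1,C_2$ depend only on $A$ and $B$. Put $m=\lfloor\delta n/2\rfloor$ and $n_1=n+m$. The construction has three ingredients, which are specified in Appendix B.

First, each $D_t$ has a *coarsening* $Q_t$. This is a nondecreasing map from $\mathbb R$ to $\{1,\ldots,K\}$ that is constant wherever $D_t$ is constant. The label $Q_t(U_t+\epsilon_t)$ is thus a nondecreasing function of $Y_t$. The ranks determine all labels once the number of subjects with each label is given.

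Second, nuisances are grouped into finitely many *types*. Two nuisances of the same type give almost the same law to the labels and almost the same $\Gamma_t$.

Third, each type has a *reference procedure*. It is the minimax procedure based on the predictors and labels of $n_1$ subjects, computed under a nuisance of that type whose oracle risk is nearly the smallest.

### 2.3 Implementation

**Algorithm 1.** The input consists of the predictors and within-task ranks of $n+2m\le(1+\delta)n$ subjects.

1. Let $\mathcal V$ be the set of pairs $v$ consisting of a type and nonnegative integers $(n_{t,c})_{t\le T,c\le K}$ with $\sum_cn_{t,c}=n_1$ for each $t$.
2. For each $v$ and $t$, sort the first $n_1$ subjects by $Y_t$, breaking ties by index. Give the first $n_{t,1}$ the label 1, the next $n_{t,2}$ the label 2, and so on. Apply the reference procedure of the type to obtain a candidate $\hat\phi_v$.
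3. For $\mathcal L_1$, combine the candidates by exponential weights on the last $m$ subjects, as in Appendix C, and call the result $\hat\mu$. For $\mathcal L_2$, let $\hat r$ be the candidate that maximizes $\sum_t\sum_{i\ne j}\operatorname{sgn}(Y_{ti}-Y_{tj})\,r_t(X_i,X_j)$ on those subjects.

The algorithm depends on $\Theta,A,B,k$ and $\delta$, but not on $\lambda$.

## 3 Theoretical Properties

### 3.1 Excess Risk Bounds

We begin with a single outcome. Write $\operatorname{mmse}(\Phi\mid W)=\mathbb E\{\Phi-\mathbb E(\Phi\mid W)\}^2$.

**Proposition 1.** *Let $D$ be nondecreasing and $0<\varepsilon\le\eta\le1/3$. There is a nondecreasing map $Q:\mathbb R\to\{1,\ldots,K\}$, constant wherever $D$ is constant, with*
$$K\le C\eta^{-1/2}\varepsilon^{-1/k}\log^7(1/\varepsilon),$$
*that has the following property. Let $|U|\le B$ and $|\Phi|\le1$ have any joint law. Let $Z=U+\epsilon$, where $\epsilon$ is independent of $(U,\Phi)$ and its density satisfies Assumption 2. Then*
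$$\operatorname{mmse}\{\Phi\mid Q(Z)\}\le(1-\eta)\operatorname{mmse}\{\Phi\mid D(Z)\}+\eta\operatorname{Var}\Phi+C\varepsilon. \tag{2}$$

Apart from $C\varepsilon$, the right side of (2) is the error incurred when the outcome is erased with probability $\eta$. Erasures can be offset by recruiting a few more subjects. This leads to a short list of rank-based candidates, one of which performs like the oracle. Define
$$\Delta=C_0\,T^{3/2}\delta^{-3/2}n^{31/k}\log^{13}n,$$
where $C_0\ge1$ is sufficiently large and $n^{31/\infty}=1$.

**Proposition 2.** *Under Assumptions 1–2, $\log|\mathcal V|\le\Delta$. For each of the three losses, every $\theta\in\Theta$ and every $\lambda$,*
$$\mathbb E\min_{v\in\mathcal V}\mathcal L_i(\hat\phi_v)\le\kappa_iM_n^{(i)}(\lambda)+Cn^{-2},\qquad \kappa_1=1,\quad\kappa_2=\kappa_3=1+\delta.$$

The bound on the length of the list does not involve $\Theta$. Our main result follows by aggregation.

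**Theorem 1.** *Under Assumptions 1–2, the rank procedure $\hat\mu$, which uses at most $(1+\delta)n$ subjects, satisfies for every $\lambda$*
$$\sup_{\theta\in\Theta}\mathbb E_{\theta,\lambda}\,\mathcal L_1(\hat\mu)\le M_n^{(1)}(\lambda)+\frac{C\Delta}{\delta n}.$$

Thus one estimator matches a different oracle for each combination of outcome types and error laws. The oracle is free to weight the tasks by their information and to exploit any shared structure in $\Theta$, so Theorem 1 covers every likelihood-based method and every scheme for weighting losses. For finite $k$, the remainder is small only when $k$ is large. We have not optimized the exponents 31 and 13.

For the rank risk, we use the margin condition
$$\mathbb P\{|\Gamma_t(x,\tilde X)|\le s\}\le Ls\qquad\text{for all } t,\ s>0\text{ and almost all }x. \tag{3}$$
It holds when $U_t=f_t(X)$ has a bounded density and $D_t$ is nonconstant (Appendix D).

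**Theorem 2.** *Under Assumptions 1–2, for every $\theta\in\Theta$ and $\lambda$ that satisfy (3),*
$$\mathbb E_{\theta,\lambda}\,\mathcal L_2(\hat r)\le(1+\delta)^2M_n^{(2)}(\lambda)+\frac{CL\Delta}{\delta^2n}.$$
*Without (3), the bound holds with remainder $C\{\Delta/(\delta n)\}^{1/2}$.*

The benchmark includes all score-based rules, and hence all neural networks. The rule $\hat r$ itself need not be transitive.

Some remainder is necessary, even for normal errors and continuous outcomes.

**Proposition 3.** *Let every $D_t$ be the identity and every $g_t$ the standard normal density. For all large $n$ and all $T\le n$, there is a class $\Theta$ with $B=2$ such that $M_n^{(1)}(\lambda)\le Cne^{-\sqrt n/32}$, whereas every rank procedure using at most $2n$ subjects has maximal $\mathcal L_1$ risk at least $c\min(1,T\log n/n)$.*

For fixed $T$ and $\delta$ and for $k=\infty$, the remainder in Theorem 1 is therefore optimal up to logarithmic factors. In nonparametric problems it is negligible.

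**Corollary 1.** *Let Assumptions 1–2 hold with $k=\infty$, fix $T$ and $\lambda$, and let $i\in\{1,2\}$. If $i=2$, assume (3) on $\Theta$ with a fixed $L$. Suppose that $M_n^{(i)}(\lambda)\ge n^{-1+a}$ for some $a>0$ and all large $n$.*

*(i) With $\delta\asymp\log^{-2}n$, Algorithm 1 uses $(1+o(1))n$ subjects and has maximal risk at most $(1+o(1))M_n^{(i)}(\lambda)$. The class $\Theta$ may depend on $n$.*

*(ii) For fixed $\Theta$, let the algorithm and the oracle both have $N$ subjects. The ratio of their maximal risks tends to one along a set of integers $N$ of density one.*

*(iii) The conditions on $\Theta$ and $M_n^{(i)}$ hold for both losses, uniformly in $p\ge2$, in the following model. The $D_t$ are nonconstant, $X$ is uniform on $[0,1]^p$, and $U_t=f_t(X)$. The $f_t$ range over a fixed $\beta$-Hölder ball and depend on a common set of at most $p_s\ge2$ predictors. The densities of the $f_t(X)$ are bounded by a sufficiently large constant.*

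In the shared-sparse model, ranks therefore lose neither the rate nor the constant.

### 3.2 Variable Selection

Let $X$ be uniform on $[0,1]^p$. Let $\mathcal H$ be any set of measurable maps $h:[0,1]^s\to[-B,B]^T$, each depending on all its arguments. The class $\Theta_p$ consists of the laws with $U=h(X_{j_1},\ldots,X_{j_s})$ for some $h\in\mathcal H$ and distinct indices, and the target is $S=\{j_1,\ldots,j_s\}$. Different tasks may use different parts of $S$. Write $M_n^{(3)}(\lambda;p)$ for the oracle's minimax probability of error.

**Theorem 3.** *Let Assumption 2 hold, let $s\le\min(n,p)$, and put $p'=\lceil pe^{2\Delta}\rceil$. There is a randomized rank procedure $\hat S$ that uses at most $(1+\delta)n$ subjects, does not depend on $\lambda$, and satisfies for every $\lambda$*
$$\sup_{\theta\in\Theta_p}\mathbb P_{\theta,\lambda}(\hat S\ne S)\le(1+\delta)M_n^{(3)}(\lambda;p')+C/n.$$

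When $\log p\gg\Delta$, we have $\log p'=(1+o(1))\log p$. Any sharp threshold in $\log p$ for the oracle is then attained from ranks, with a fraction $\delta$ of additional subjects. No signal-strength condition is needed beyond what the oracle requires. The proof adds artificial predictors, an idea also used by Wu et al. (2007).

## 4 Discussion

For bounded signals, smooth errors and a fixed number of tasks, discarding the outcome values costs a vanishing fraction of the sample and a nearly parametric remainder. This holds without knowing the transformations or error laws, and it covers ordinal and count outcomes and partially shared sparsity.

Several questions remain. First, the reference procedures come from a minimax theorem and the list is large. We do not claim that a smoothed rank-correlation network attains the same constant. Second, the remainder grows as $T^{3/2}$ while the lower bound grows as $T$. Third, the remainder exceeds $1/n$, so our results do not settle the parametric efficiency question of Hoff and Basu (2026). Finally, we do not treat losses on $f_t$ itself, which is not identified from a binary outcome when the error law is unknown.

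## Appendix A: Proof of Proposition 1

Put $\ell=\log(1/\varepsilon)$. Replacing $k$ by $\min(k,\lceil\ell\rceil)$ multiplies $\varepsilon^{-1/k}$ by at most $e$, so we may assume $k\le2\ell$. Call the level sets of $D$ *fibers*; they are points or intervals. Define
$$b(z)=\mathbb E\,g(z-U),\qquad a(z)=\mathbb E\{(\Phi-\mathbb E\Phi)g(z-U)\},$$
$$\tau(z)=\varepsilon(1+|z|)^{-1-1/A},\qquad\rho=b+\tau,\qquad R=\varepsilon^{-A}.$$
Then $b$ is the density of $Z$, $|a|\le2b$, $\int\tau\le C\varepsilon$, and $\mathbb P(|Z|>R)\le C\varepsilon$.

We use the coordinate $\xi(z)=\operatorname{sgn}(z)\log(1+|z|)$, in which $[-R,R]$ has length at most $C\ell$. On this interval $\log(1/\tau)\le C\ell$. Also, $x(1+|\log x|)^2\le Cy(1+|\log y|)^2$ whenever $0<x\le y$. Assumption 2(b) therefore gives
$$(1+|z|)|g'(z-u)|\le C\ell^2\{g(z-u)+\tau(z)\},\qquad |z|\le R,\ |u|\le B.$$
Hence $\log\rho$ is $C\ell^2$-Lipschitz in $\xi$ on $[-R,R]$.

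**Step 1: polynomial approximation.** Cut $[-R,R]$ into at most $C\ell^3\varepsilon^{-1/k}$ intervals $J$ of $\xi$-length at most $\gamma=\varepsilon^{1/k}/(C_1\ell^2)$. For large $C_1$, $\rho$ varies by a factor of at most 2 on each $J$.

Let $P$ be a Taylor polynomial of $a$ on $J$ of degree less than $k$, and put $z_J=\inf_J(1+|z|)$. Then $|J|\le e\gamma z_J$, and Assumption 2(a) gives
$$|a-P|\le C(Ck\gamma)^kz_J^{-1-1/A}\le C\tau\quad\text{on }J. \tag{4}$$

Let $J^\circ$ be $J$ with the fibers of its endpoints removed. It is an interval and a union of fibers, and we ignore it if it has length zero. For a function $F$ on $J^\circ$, let $\bar F$ be its Lebesgue average over each fiber, with $\bar F=F$ on one-point fibers. Write $h(Z)=\mathbb E\{\Phi\mid D(Z)\}-\mathbb E\Phi$. Then $|h|\le2$, and $h=\bar a/\bar b$ on $J^\circ$.

Choose polynomials $P_1,\ldots,P_d$ of degree less than $k$, with $d\le k$, whose fiber averages form an orthonormal basis in $L_2(J^\circ,dz/|J^\circ|)$ for the fiber averages of all such polynomials. This choice depends only on $D$ and $J$.

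**Step 2: the coarsening.** Put $\zeta=\{\eta/(C_2k)\}^{1/2}$. Consider the levels $\pm\{(1+\zeta)^j-1\}$ for $j=0,1,\ldots$, up to the first that exceeds $(k/\varepsilon)^{1/2}$ in absolute value. There are at most $C\ell/\zeta$ of them. Use the following cut points:

- the endpoints of all the intervals $J$;
- the points of each $J^\circ$ at which a nonconstant $P_i$ equals one of the levels;
- a grid on $[-R,R]$ of $\xi$-mesh $\zeta/(C_1\ell^2)$.

The cells of $Q$ are the fibers of the cut points, the intervals between these fibers, and the two outer tails, numbered from left to right. Their number is at most
$$C\ell^3\varepsilon^{-1/k}\cdot k^2\ell/\zeta\le C\eta^{-1/2}\varepsilon^{-1/k}\ell^7.$$
The map $Q$ does not depend on $g$ or on the law of $(U,\Phi)$.

Each cell $I$ that is neither a cut fiber nor a tail lies in some $J^\circ$. On $I$, each nonconstant $P_i$ stays between two consecutive levels or beyond an extreme level, and so does $\bar P_i$. Call $I$ *exceptional* if some $P_i$ is beyond an extreme level, and *regular* otherwise.

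By Markov's inequality, exceptional cells fill a fraction at most $\varepsilon$ of $J^\circ$. Their total probability is thus at most $2\varepsilon\int\rho\le C\varepsilon$.

On a regular cell there are constants $c_{i,I}$ with $|\bar P_i-c_{i,I}|\le\zeta(1+|\bar P_i|)$. Write $\bar P=\sum_i\alpha_i\bar P_i$ and set $P^\circ=\sum_i\alpha_ic_{i,I}$ on $I$. Integrating over the regular cells in $J^\circ$ and using the Cauchy–Schwarz inequality,
$$\int_{\rm reg}(\bar P-P^\circ)^2\le\|\alpha\|^2\zeta^2\sum_i\int_{J^\circ}(1+|\bar P_i|)^2\le4k\zeta^2\int_{J^\circ}\bar P^2. \tag{5}$$

**Step 3: the error.** Define a function $h^\circ$ that is constant on cells. It equals $h$ on cut fibers, zero on tails and exceptional cells, and $P^\circ/\inf_I\rho$ on each regular cell $I$.

On a regular cell $\rho$ varies by a factor of at most $1+\zeta$. Also $|h-\bar a/\bar\rho|\le2\bar\tau/\bar\rho$. Together with (4), these give
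$$|h-h^\circ|\le\frac{C\bar\tau+\zeta|\bar P|+2|\bar P-P^\circ|}{\bar\rho}.$$
Square this, multiply by $\bar b\le\bar\rho$, and integrate. By (5), and because $\rho$ varies by a factor of at most 2 on $J$,
$$\int_{\rm reg}(h-h^\circ)^2b\le C\int_{J^\circ}\tau+Ck\zeta^2\int_{J^\circ}\bar P^2/\bar\rho.$$
By (4), $\bar P^2/\bar\rho\le2h^2\bar b+C\bar\tau$. Summing over $J$ and adding the tails and exceptional cells yields, for large $C_2$,
$$\mathbb E\{h(Z)-h^\circ(Z)\}^2\le\eta\,\mathbb Eh(Z)^2+C\varepsilon.$$
Finally, $\operatorname{mmse}\{\Phi\mid Q(Z)\}\le\operatorname{mmse}\{\Phi\mid D(Z)\}+\mathbb E\{h(Z)-h^\circ(Z)\}^2$, and $\mathbb Eh(Z)^2=\operatorname{Var}\Phi-\operatorname{mmse}\{\Phi\mid D(Z)\}$. This proves (2). ∎

## Appendix B: Proof of Proposition 2

Set
$$\gamma_0=\delta^2/64,\qquad i_0=\lceil3\gamma_0^{-1}\log n\rceil,\qquad d_0=\lfloor m/i_0\rfloor,\qquad\eta=\frac{d_0}{16nT},\qquad\varepsilon=n^{-7}.$$
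Then $d_0\ge c\delta^3n/\log n\ge5\log n$. Let $Q_t$ be the coarsening of $D_t$ given by Proposition 1. Allowing empty labels, we can use a common
$$K\le CT^{1/2}\delta^{-3/2}n^{7/k}\log^8n\le Cn^8.$$

In Steps 1–3, $\lambda$ is fixed and known. Let $\mathsf F_j$ denote the predictors and outcomes of the first $j$ subjects, and $\mathsf C_j$ their predictors and labels.

**Step 1: squared error.** Give $\theta$ any finitely supported prior, and let $\Phi=\Phi(\theta)\in[-1,1]$. We claim that
$$\operatorname{mmse}(\Phi\mid\mathsf C_{j+d_0})\le\operatorname{mmse}(\Phi\mid\mathsf F_j)+n^{-4},\qquad n\le j\le n_1-d_0. \tag{6}$$

Replace the labels in $\mathsf C_{j+d_0}$, one at a time, by the corresponding outcomes, each erased independently with probability $\eta$. Given all predictors and all other entries, the error in the current entry has density $g_t$ and is independent of $\Phi$ and of that entry's signal. Proposition 1 therefore applies conditionally, and each replacement lowers the mmse by at most $C\varepsilon$. The total decrease is at most $Cn^{-5}$.

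The number of erasures is binomial with mean at most $d_0/8$. It reaches $d_0$ with probability at most $(e/8)^{d_0}\le n^{-5}$. Otherwise at least $j$ subjects are complete. The erasure pattern is independent of the parameter and the data, so (6) follows. In particular,
$$\operatorname{mmse}(\Phi\mid\mathsf C_{n_1})\le\operatorname{mmse}(\Phi\mid\mathsf F_n)+n^{-4}. \tag{7}$$

**Step 2: probability of error.** Let $\Sigma=\Sigma(\theta)$ take finitely many values. For data $\mathsf E$, let $\pi_{\mathsf E}$ be the posterior probability vector of $\Sigma$, and put
$$\operatorname{err}(\mathsf E)=\mathbb E(1-\|\pi_{\mathsf E}\|_\infty),\qquad V(\mathsf E)=\mathbb E(1-\|\pi_{\mathsf E}\|_2^2).$$
Then $\operatorname{err}\le V\le2\operatorname{err}$. We claim that
$$\operatorname{err}(\mathsf C_{n_1})\le(1+\delta)\operatorname{err}(\mathsf F_n)+n^{-3}. \tag{8}$$

Attach an independent random sign to each possible value of $\Sigma$. Apply (6) to the sign of $\Sigma$ and average over the signs. This shows that (6) also holds with $V$ in place of mmse.

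Put $V_i=V(\mathsf C_{n+id_0})$, which is nonincreasing in $i$. If $V_{i_0}\le n^{-3}$, then (8) holds. Otherwise, since $(1-\gamma_0)^{i_0}\le n^{-3}$, some $i<i_0$ has $V_{i+1}\ge(1-\gamma_0)V_i$. Let $j=n+id_0$, $\mathsf C=\mathsf C_j$ and $\mathsf F=\mathsf F_j$. Since $\mathsf F$ determines $\mathsf C$,
$$\mathbb E\|\pi_{\mathsf F}-\pi_{\mathsf C}\|_2^2=V(\mathsf C)-V(\mathsf F)\le V_i-V_{i+1}+n^{-4}\le2\gamma_0V_i\le4\gamma_0\operatorname{err}(\mathsf C).$$

Let $\sigma_{\mathsf F}$ and $\sigma_{\mathsf C}$ be the posterior modes. They differ with probability at most $\operatorname{err}(\mathsf F)+\operatorname{err}(\mathsf C)\le2\operatorname{err}(\mathsf C)$. Using $\pi_{\mathsf C}(\sigma_{\mathsf C})\ge\pi_{\mathsf C}(\sigma_{\mathsf F})$ and the Cauchy–Schwarz inequality,
$$\begin{aligned}\operatorname{err}(\mathsf C)-\operatorname{err}(\mathsf F)&=\mathbb E\{\pi_{\mathsf F}(\sigma_{\mathsf F})-\pi_{\mathsf F}(\sigma_{\mathsf C})\}\\&\le\sqrt2\,\mathbb E\{\|\pi_{\mathsf F}-\pi_{\mathsf C}\|_2I(\sigma_{\mathsf F}\ne\sigma_{\mathsf C})\}\le4\sqrt{\gamma_0}\operatorname{err}(\mathsf C).\end{aligned}$$
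As $4\sqrt{\gamma_0}=\delta/2$, we get $\operatorname{err}(\mathsf C_j)\le(1+\delta)\operatorname{err}(\mathsf F_j)$. Since $n\le j\le n_1$, this implies (8).

**Step 3: from Bayes to minimax risk.** Fix a finitely supported prior $\Pi$. Each Bayes risk decomposes into problems covered by (7) or (8).

- For $\mathcal L_1$, it is a weighted average over $(t,x)$ of the mmse of $\mu_t(x)$ under the prior proportional to $\Pi(\theta)w_\theta(x)$.
- For $\mathcal L_2$, it is a weighted integral over $(t,x,\tilde x)$ of the Bayes error for $\operatorname{sgn}\Gamma_t(x,\tilde x)$ under the prior proportional to $\Pi(\theta)w_\theta(x)w_\theta(\tilde x)|\Gamma_t(x,\tilde x)|$.
- For $\mathcal L_3$, it is the Bayes error for $S$.

The weights do not depend on which data are observed, and their total mass is at most one. Hence every such Bayes risk based on $\mathsf C_{n_1}$ is at most $\kappa_iM_n^{(i)}(\lambda)+n^{-3}$.

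Procedures based on $\mathsf C_{n_1}$ are bounded measurable functions of the data and the evaluation point, with probability vectors as values for $\mathcal L_3$. By Assumption 1, they form a convex weak-* compact subset of an $L_\infty$ space. The risks for $\mathcal L_2$ and $\mathcal L_3$ are affine and weak-* continuous. The risk for $\mathcal L_1$ is a supremum of such functions, because $y^2=\sup_u(2uy-u^2)$.

The minimax theorem of Fan (1953) states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. Applying it to procedures and finitely supported priors gives a procedure $\Psi_\lambda$ with
$$\sup_{\theta\in\Theta}\mathbb E_{\theta,\lambda}\,\mathcal L_i\{\Psi_\lambda(\mathsf C_{n_1})\}\le\kappa_iM_n^{(i)}(\lambda)+n^{-3}. \tag{9}$$
For $\mathcal L_2$, replacing $r_t(x,\tilde x)$ by $\{r_t(x,\tilde x)-r_t(\tilde x,x)\}/2$ leaves the loss unchanged. We therefore take all rules to be antisymmetric.

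**Step 4: types.** Associate with $\lambda$ the $T(K+1)$ functions
$$q_{t,c}(u)=\mathbb P\{Q_t(u+\epsilon_t)=c\},\qquad G_t(u,u')=\mathbb E\operatorname{sgn}\{D_t(u+\epsilon_t)-D_t(u'+\tilde\epsilon_t)\},$$
all viewed as functions on $[-B,B]^2$. Each is the integral of $g_t(z-u)g_t(z'-u')$ against a function bounded by one. Its derivative of order $(j,j')$ is thus at most $C^{j+j'+1}(j!\,j'!)^2$ for $j+j'\le k$.

Put $\alpha=n^{-12}$ and $k'=\min(k,\lceil\log n\rceil)$. Divide $[-B,B]^2$ into squares of side $\alpha^{1/k'}/(Ck')$. On each square, the Taylor polynomial of total degree less than $k'$ has error at most $\alpha/4$. After rescaling the square to unit size, its at most $k'^2$ coefficients are bounded by $C$. Round them to multiples of $\alpha/(4k'^2)$.

Two nuisances have the same *type* if all their rounded coefficients agree. Their functions then differ uniformly by at most $\alpha$. The logarithm of the number of types is at most $CTKn^{24/k}\log^5n$. There are at most $(n_1+1)^{TK}$ arrays of counts, so $\log|\mathcal V|\le\Delta$.

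In each type, choose $\lambda^\circ$ whose oracle risk is within $n^{-2}$ of the infimum over the type. The reference procedure is $\Psi_{\lambda^\circ}$.

Let $\lambda$ be the true nuisance. Let $v^*$ consist of its type and the realized counts of its labels. For $v^*$, the sorting in Algorithm 1 reproduces these labels exactly. Conditioning on all $(X_i,U_i)$ shows that the laws of $\mathsf C_{n_1}$ under $\lambda$ and $\lambda^\circ$ differ in total variation by at most $n_1TK\alpha\le Cn^{-2}$. The corresponding $\Gamma_t$ and $\mu_t$ differ by at most $\alpha$, and all losses are bounded by 4. By (9),
$$\mathbb E_{\theta,\lambda}\,\mathcal L_i(\hat\phi_{v^*})\le\kappa_iM_n^{(i)}(\lambda^\circ)+Cn^{-2}\le\kappa_iM_n^{(i)}(\lambda)+Cn^{-2}.$$
The minimum over $v$ is no larger than the loss at $v^*$, which completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

We condition on the first $n_1$ subjects, so that the candidates are fixed.

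**Proof of Theorem 1.** We use the progressive mixture (Catoni, 2004; Juditsky et al., 2008). Split the last $m$ subjects into $m'=\lfloor m/2\rfloor$ pairs. For pair $j$, put
$$\ell_j(\phi)=\frac1T\sum_t\{\operatorname{sgn}(Y_{tj}-\tilde Y_{tj})-\phi_t(X_j)\}^2.$$
Then $\mathbb E\ell_j(\phi)-\mathbb E\ell_j(\mu)=\mathcal L_1(\phi)$.

Let $\bar\phi_j$ be the average of the candidates with weights proportional to $\exp\{-\sum_{j'<j}\ell_{j'}(\hat\phi_v)/8\}$, and let $\hat\mu=m'^{-1}\sum_j\bar\phi_j$. The function $y\mapsto e^{-\|y\|^2/(8T)}$ is concave on $\{\|y\|^2\le4T\}$. Thus $e^{-\ell_j(\bar\phi_j)/8}$ is at least the weighted average of the $e^{-\ell_j(\hat\phi_v)/8}$. The product of these averages over $j$ telescopes, giving
$$\sum_j\ell_j(\bar\phi_j)\le\min_v\sum_j\ell_j(\hat\phi_v)+8\log|\mathcal V|.$$
Since $\bar\phi_j$ is independent of pair $j$ and $\mathcal L_1$ is convex,
$$\mathbb E\,\mathcal L_1(\hat\mu)\le\min_v\mathcal L_1(\hat\phi_v)+8\Delta/m'.$$
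Take expectations over the first $n_1$ subjects and apply Proposition 2. ∎

**Proof of Theorem 2.** Let $r_t^*=\operatorname{sgn}\Gamma_t$. For a candidate $r$, consider the symmetric kernel
$$\frac1{4T}\sum_t\operatorname{sgn}(Y_t-\tilde Y_t)(r_t^*-r_t)(X,\tilde X).$$
It is bounded by $1/2$ and has mean $\mathcal L_2(r)$. Let $\hat{\mathcal L}(r)$ be its U-statistic on the last $m$ subjects. Then $\hat r$ minimizes $\hat{\mathcal L}$.

Let $\varsigma^2$ be the variance of the kernel's conditional mean given one subject. The Bernstein inequality of Arcones (1995) gives, for an absolute constant $C$ and all $y>0$,
$$\mathbb P\bigl\{|\hat{\mathcal L}(r)-\mathcal L_2(r)|>C(\varsigma\sqrt{y/m}+y/m)\bigr\}\le4e^{-y}. \tag{10}$$

We bound $\varsigma^2$ along the lines of Clémençon et al. (2008). Put
$$d_t(x)=\mathbb E\,|r_t^*-r_t|(x,\tilde X),\qquad e_t(x)=\mathbb E\,(|\Gamma_t|\,|r_t^*-r_t|)(x,\tilde X).$$
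By (3), $d_t\le2Ls+e_t/s$ for every $s>0$, so $d_t^2\le8Le_t$. Since $\mathcal L_2(r)=(4T)^{-1}\sum_t\mathbb Ee_t(X)$,
$$\varsigma^2\le\frac1{16T}\sum_t\mathbb Ed_t(X)^2\le2L\,\mathcal L_2(r).$$

Let $W$ be the maximum over candidates of $\{|\hat{\mathcal L}-\mathcal L_2|-\delta\mathcal L_2/3\}_+$. Note that (3) forces $L\ge1$. A union bound in (10), followed by integration, gives $\mathbb EW\le CL\Delta/(\delta m)$. By the definition of $\hat r$,
$$(1-\delta/3)\mathcal L_2(\hat r)\le(1+\delta/3)\min_v\mathcal L_2(\hat\phi_v)+2W.$$
Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, Proposition 2 gives the first claim.

Without (3), we may assume $\Delta\le m$, since the claim is otherwise trivial. Then (10) with $\varsigma\le1$ bounds the expected maximum of $|\hat{\mathcal L}-\mathcal L_2|$ by $C(\Delta/m)^{1/2}$. This gives the second claim. ∎

## Appendix D: Proofs of Proposition 3 and Corollary 1

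**Proof of Proposition 3.** Put $j_0=\lfloor\frac14\log_2n\rfloor$ and $d=\min(n,Tj_0)$. Let $X$ take each of the values $1,\ldots,d$ with probability $1/(2n)$, and the value 0 otherwise. Choose an injection $\omega\mapsto(c_t(\omega))_{t\le T}$ from $\{-1,1\}^d$ into $\{j2^{-j_0}:0\le j<2^{j_0}\}^T$. Let
$$f_t(x)=c_t(\omega)+\omega_x,\qquad\omega_0=0.$$

With probability at least $1-e^{-n/8}$, at least $n/4$ subjects have $X=0$. The grid spacing is at least $n^{-1/4}$. Rounding the mean outcomes of these subjects therefore recovers every $c_t$, and hence $\omega$, except with probability at most $2Te^{-\sqrt n/32}$. This proves the oracle bound.

The shifts $c_t$ affect neither the ranks nor $\mu_t$. Fix $x\ge1$. Changing $\omega_x$ from $-1$ to $1$ raises every $\mu_t(x)$ by at least $\mathbb E\operatorname{sgn}(1+\epsilon-\tilde\epsilon)>0$, because $\mathbb P(X=0)\ge1/2$. With probability at least $(1-1/(2n))^{2n}\ge1/4$, no subject has $X=x$. On this event the predictors and ranks have the same law under both values of $\omega_x$. Under the uniform prior on $\omega$, each $x\ge1$ thus contributes at least $c/n$ to the risk. The total is at least $cd/n$. ∎

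**Proof of Corollary 1.** Constants may now depend on all fixed quantities.

(i) The remainders in Theorems 1 and 2 equal $1/n$ times a power of $\log n$, so they are $o(M_n^{(i)})$.

(ii) Given $N$ subjects, take $\delta=\log^{-2}N$ and $n=\lfloor N/(1+\delta)\rfloor$. Write $M_n=M_n^{(i)}(\lambda)$. The algorithm's maximal risk lies between $M_N$ and $(1+o(1))M_n$.

For $N_0\le N<2N_0$, we have $n\ge N-u$, where $u=\lceil3N_0/\log^2N_0\rceil$. The sequence $M_n$ is nonincreasing and eventually lies in $[1/n,4]$. Telescoping gives
$$\sum_{N=N_0}^{2N_0-1}\log(M_{N-u}/M_N)\le Cu\log N_0\le CN_0/\log N_0.$$
By Markov's inequality, all but a fraction $C\log^{-1/2}N_0$ of the summands are at most $\log^{-1/2}N_0$. Apply this to dyadic values of $N_0$.

(iii) Put $\psi_{u'}(z)=\mathbb E\operatorname{sgn}\{D_t(z)-D_t(u'+\tilde\epsilon_t)\}$. This function is nondecreasing, and it is nonconstant because $D_t$ is nonconstant and $g_t>0$. Hence
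$$\partial_uG_t(u,u')=\int g_t(z-u)\,d\psi_{u'}(z)>0.$$
By continuity, this derivative is at least $c$ on $[-B,B]^2$. As $G_t(u,u)=0$, we obtain $|\Gamma_t(x,\tilde x)|\ge c|f_t(x)-f_t(\tilde x)|$, with matching signs. A bounded density of $f_t(X)$ then gives (3).

For the lower bound, let $0\le\chi\le1$ be a nonzero smooth function supported in $(0,1)$. Put $j_1=\lceil n^{1/(2\beta+1)}\rceil$ and $h=1/(2j_1)$. For $\omega\in\{-1,1\}^{j_1}$ and every $t$, take
$$f_t(x)=c_0\Bigl\{x_1+h^\beta\sum_{j=0}^{j_1-1}\omega_j\chi_j(x)\Bigr\},\qquad\chi_j(x)=\chi(x_2/h-j).$$
For small $c_0$, these functions lie in the Hölder ball, and $f_t(X)$ has density at most $1/c_0$.

Assumption 2 implies that $g_t$ has finite Fisher information. Changing one $\omega_j$ therefore moves the law of a subject by squared Hellinger distance at most $Ch^{2\beta+1}\le C/n$. It has the following effects.

- On the strip $jh<x_2<(j+1)h$, it changes $\mu_t$ by at least $ch^\beta\chi_j-Ch^{\beta+1}$.
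- On pairs with $x$ in this strip, $\tilde x_2>1/2$ and $|x_1-\tilde x_1|\le h^\beta\chi_j(x)/2$, it reverses the sign of $\Gamma_t$. On these pairs $|\Gamma_t|\ge ch^\beta\chi_j(x)$.

For either loss and any action, the two losses restricted to the corresponding region sum to at least $ch^{2\beta+1}$. The regions are disjoint for different $j$. Assouad's argument (Tsybakov, 2009, Section 2.7) gives $M_n^{(i)}(\lambda)\ge cj_1h^{2\beta+1}\ge cn^{-2\beta/(2\beta+1)}$. ∎

## Appendix E: Proof of Theorem 3

Draw a uniformly random injection $\iota:\{1,\ldots,p\}\to\{1,\ldots,p'\}$. Place predictor $j$ in column $\iota(j)$, and fill the other columns with independent uniform variables. Given $\iota$, the augmented data follow a law in $\Theta_{p'}$ with support $\iota(S)$.

Run the first two steps of Algorithm 1 for $\Theta_{p'}$ and $\mathcal L_3$. This gives candidate sets $\hat S_v$, each of size $s$. Define
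$$\hat S=\iota^{-1}\Bigl(\bigcup_{v\in\mathcal V}\hat S_v\Bigr).$$

By Proposition 2, some candidate equals $\iota(S)$ except with probability at most $(1+\delta)M_n^{(3)}(\lambda;p')+Cn^{-2}$. When one does, $\hat S\supseteq S$.

Now condition on the restriction of $\iota$ to $S$. All other columns, whether real or artificial, are i.i.d. and independent of the relevant columns and the outcomes. The augmented data, and hence the candidates, are therefore independent of $(\iota(j))_{j\notin S}$. Each such $\iota(j)$ is uniform on the remaining $p'-s$ positions, so
$$\mathbb P(\hat S\not\subseteq S)\le\frac{p\,s\,|\mathcal V|}{p'-s}\le2ne^{-\Delta}\le\frac1n.$$
Adding the two probabilities proves the theorem. ∎
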